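\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\est}{\widehat{\nu}_n}

\begin{document}
\title{Minimax estimation for multidimensional random walks\\ in random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One trajectory of a random walk in i.i.d.\ random environment on $\Z^d$, $d\ge2$, is observed until it has explored $n$ sites. We estimate the law $\nu$ of the environment in Wasserstein distance. From the numbers of crossings of the edges we compute an integer $K_n$, the resolution of the trajectory. We build an estimator without tuning parameter whose error is at most $1/K_n$, up to a logarithmic factor, for every $\nu$, and we show that no estimator can beat the order $1/K_n$. Neither transience, ballisticity nor uniform ellipticity is assumed. The main tool is a resampling inequality that controls the selection bias of the frequently visited sites. Three regimes follow. The minimax risk has exact order $1/\log n$ for non-nestling walks. It is $\exp(-(\log n)^{1/d+o(1)})$ for uniformly elliptic nestling walks satisfying condition (T) in dimension $d\ge4$. It is $n^{-1/((2d-1)(4d+1))+o(1)}$ for laws whose density is bounded from above and from below.
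\end{abstract}

\noindent{\small{\bf Keywords and phrases:} random walk in random environment, non-parametric estimation, minimax rates, oracle inequalities, heavy range, traps.}

\section{Introduction}

A random walk in random environment (RWRE) on $\Z^d$ is a Markov chain whose transition probabilities are drawn independently at each site from a distribution $\nu$. When $d=1$, explicit criteria give the behavior of the walk in terms of $\nu$. No comparable description is available when $d\ge2$; see \cite{Zei} for an introduction.

We ask how accurately one trajectory determines $\nu$ when $d\ge2$. Adelman and Enriquez \cite{AE} showed that an infinite trajectory determines the moments of $\nu$, in any dimension. The quantitative theory was then developed on $\Z$, first in parametric models \cite{CFLLM,FLM}. Diel and Lerasle \cite{DL} obtained the first non-parametric rates. Their oracle inequality holds in all regimes of the walk, because it is written in terms of an observed quantity, the number $N_n^M$ of edges crossed at least $M$ times. This approach was extended to densities in \cite{HLM} and to Galton--Watson trees in \cite{AD}, where $N_n^M$ is called the heavy range.

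All these rates rely on the absence of cycles. On $\Z$ or on a tree, the numbers of crossings form a branching process \cite{KKS}. Sites can then be ordered so that the number of observations at a site is decided before its environment is revealed. This structure is lost on $\Z^d$. The difficulty is real: fine information on $\nu$ comes from the sites that are visited often, and a site is visited often partly because of its own environment. To our knowledge, no rate of convergence for the non-parametric estimation of $\nu$ has been published for $d\ge2$.

We show that a suitable heavy range governs the problem in every dimension $d\geq 2$, for upper and lower bounds alike. Let $r_x$ be the number of jumps along the \emph{least} used edge leaving $x$. The resolution $K_n$ of the trajectory is the largest $k$ such that
\[
\sum_{x:\,r_x\ge k}\ee^{-k^2/r_x}\ \ge\ k^{2d-1}.
\]
Informally, a site is worth $\ee^{-k^2/r_x}$ direct observations of $\nu$ at scale $1/k$, and the simplex of transition probabilities has $k^{2d-1}$ cells of this size. One estimator attains the precision $1/K_n$ for all $\nu$ simultaneously, provided the right-hand side is multiplied by a power of $\log n$ (Theorem~\ref{thm:upper}). No estimator improves on the order $1/K_n$ (Theorem~\ref{thm:lower}). These results need no knowledge of the long-time behavior of the walk.

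The statistical problem is thus reduced to counting traps, which gives the explicit rates of Theorem~\ref{thm:rates}. They differ sharply from the polynomial rates of \cite{DL}. For instance, polynomial rates are impossible for uniformly elliptic walks satisfying Sznitman's condition (T). They reappear when transition probabilities can be small: for densities bounded from above and from below on $\Z^2$, the minimax exponent is $1/27$.

The branching process is replaced by a short resampling inequality (Lemma~\ref{lem:resample}). It says that, if many sites have a large $r_x$, then no pattern of exits can be much rarer in the data than in an i.i.d.\ sample. We derive it from the abelian property of stacks of Diaconis and Fulton \cite{DFu}. Once the selection bias is controlled, the problem resembles that of learning a binomial mixture from independent samples with a fixed number of trials, and we pass from moments to the Wasserstein distance by the method of \cite{TKV,VKVK}. Random rates of convergence have been used for other dependent data, see e.g.\ \cite{DG}.

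Section~\ref{sec:setting} describes the model and states the results. Section~\ref{sec:moments} defines the estimator and controls its moments. Section~\ref{sec:law} gives the oracle inequality and deduces Theorem~\ref{thm:upper}. Section~\ref{sec:regimes} derives the explicit rates. The remaining proofs are gathered in Section~\ref{sec:proofs}.

\section{Setting}\label{sec:setting}

Fix $d\ge2$ and let $\Ec=\{\pm e_1,\dots,\pm e_d\}$. The simplex
\[
\Delta=\Big\{p\in(0,1)^{\Ec}:\ \sum_e p(e)=1\Big\}
\]
has dimension $D=2d-1$, and $\lambda$ denotes its uniform probability measure. The environment $\omega=(\omega_x)_{x\in\Z^d}$ is i.i.d.\ with law $\nu$, an arbitrary probability measure on $\Delta$. Under the quenched law $\P_\omega^y$, the walk $S$ starts at $y$ and jumps from $x$ to $x+e$ with probability $\omega_x(e)$. The annealed law $\P^\nu$ is the average of $\P_\omega=\P^0_\omega$ over $\omega$.

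We observe $S_{[0,T_n]}$, where $n\ge3$ and $T_n$ is the first time at which $n+1$ distinct sites have been visited. This time is a.s.\ finite. Let $\ell_x(t,e)$ be the number of jumps from $x$ to $x+e$ completed by time $t$, and put
\[
\ell_x(t)=\sum_e\ell_x(t,e),\qquad \ell_x=\ell_x(T_n),\qquad r_x=\min_e\ell_x(T_n,e).
\]
Exactly $n$ sites have $\ell_x>0$. For integers $M,k\ge1$, let
\[
N_n^M=\#\{x:r_x\ge M\},\qquad I_n(k)=\sum_{x:\,r_x\ge k}\ee^{-k^2/r_x}.
\]
These quantities are related by
\begin{equation}\label{eq:IN}
I_n(k)=\int_0^\infty \ee^{-v}\,N_n^{k\vee\lceil k^2/v\rceil}\ud v .
\end{equation}
For $u\ge1$, with the convention $\max\emptyset=1$, define
\[
K_n(u)=\max\{k\ge1:\ I_n(k)\ge uk^D\},\qquad K_n=K_n(1).
\]
Since $I_n$ is non-increasing, $\frac12u^{-1/D}K_n\le K_n(u)\le K_n$. Throughout, $u_n=(\log n)^{d+3}$. The loss is the Wasserstein distance
\[
W_1(\mu,\nu)=\sup\Big\{\int g\ud(\mu-\nu):\ g\text{ is $1$-Lipschitz}\Big\}.
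\]

\begin{theorem}\label{thm:upper}
There is a constant $C_d$ such that the estimator $\est$ defined in \eqref{eq:est} satisfies, for every $n\ge3$ and every law $\nu$ on $\Delta$,
\[
\E^\nu\Big[K_n(u_n)^2\,W_1(\est,\nu)^2\Big]\le C_d .
\]
\end{theorem}

The lower bound is local. Given a law $\nu_0$, let $\Vc(\nu_0)$ be the set of laws $\nu$ such that $\frac12\nu_0\le\nu\le\frac32\nu_0$. The following assumption ensures that this neighborhood is non-parametric:
\begin{equation}\label{H}\tag{$\mathbf H$}
\nu_0\ge c_0\lambda\ \text{ on some non-empty open set $O\subset\Delta$, for some $c_0>0$.}
\end{equation}

\begin{theorem}\label{thm:lower}
Suppose that $\nu_0$ satisfies \eqref{H}. There is $c>0$ with the following property. For every $n\ge3$, every integer $k\ge\log n$ and every estimator $\widetilde\nu$ based on $S_{[0,T_n]}$, some $\nu\in\Vc(\nu_0)$, with the same moments as $\nu_0$ up to order $k$, satisfies
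\[
\P^\nu\big(K_n<k\ \text{ and }\ W_1(\widetilde\nu,\nu)<c/k\big)\le\ee^{-k^D}.
\]
\end{theorem}

The restriction on $k$ is harmless, because $K_n$ is always at least of order $\log n$ (Lemma~\ref{lem:traps}).

To state explicit rates, we recall some terminology. A law is \emph{uniformly elliptic} if $\min_ep(e)\ge\eta$ a.s.\ for some $\eta>0$. Consider the convex hull of the support of the drift $\sum_ep(e)e$. The law is \emph{non-nestling} if $0$ lies outside this compact set, and \emph{plain nestling} if $0$ lies in its interior. Sznitman's condition (T) holds in a direction if, for all $v$ near this direction and all $b>0$, the annealed probability of leaving the slab $\{-bL<v\cdot x<L\}$ by its negative side decays exponentially in $L$. Finally, let
\[
\Dc_\varepsilon=\{\nu:\ \varepsilon\lambda\le\nu\le\varepsilon^{-1}\lambda\},\qquad
\Rc_n(\mathcal C)=\inf_{\widetilde\nu}\sup_{\nu\in\mathcal C}\E^\nu[W_1(\widetilde\nu,\nu)].
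\]

\begin{theorem}\label{thm:rates}
The following bounds hold for $n$ large, with constants $c,C>0$ that do not depend on $n$. All the upper bounds are attained by $\est$.
\begin{enumerate}
\item[(i)] For every $\nu_0$, $\Rc_n(\Vc(\nu_0))\le C/\log n$. If $\nu_0$ is non-nestling and satisfies \eqref{H}, then $\Rc_n(\Vc(\nu_0))\ge c/\log n$.
\item[(ii)] If $\nu_0$ is uniformly elliptic and plain nestling, then
\[
\Rc_n(\Vc(\nu_0))\le C\exp\big(-c(\log n)^{1/d}\big).
\]
If $\nu_0$ is uniformly elliptic and satisfies \eqref{H}, and (T) holds in a coordinate direction, then
\[
\Rc_n(\Vc(\nu_0))\ge c\exp\big(-(\log n)^{b}\big)
\]
for every $b>1/d$ when $d\ge4$, and for every $b>\frac{d+1}{2d}$ when $d\in\{2,3\}$.
\item[(iii)] Let $\beta_d=\frac1{(2d-1)(4d+1)}$. For every $\varepsilon\in(0,1)$, $\Rc_n(\Dc_\varepsilon)\le C(u_n/n)^{\beta_d}$. For every sufficiently small $\varepsilon$,
\[
\Rc_n(\Dc_\varepsilon)=n^{-\beta_d+o(1)}.
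\]
\end{enumerate}
\end{theorem}

\begin{remark}
Two gaps remain. We do not know whether $u_n$ can be replaced by a constant in Theorem~\ref{thm:upper}. In (ii), the exponents do not match for $d\in\{2,3\}$; this gap comes from the slowdown estimates quoted in Section~\ref{sec:regimes}.
\end{remark}

\begin{remark}
Theorems~\ref{thm:upper} and~\ref{thm:lower} hold, with the same proofs, if $T_n$ is replaced by the deterministic time $n$. In that case $I_n(k)\le\sum_xr_x/k^2\le n/k^2$, so $K_n\le n^{1/(2d+1)}$. Hence, however the walk divides its time between exploring new sites and revisiting old ones, the local minimax risk after $n$ steps is at least of order $n^{-1/(2d+1)}$ under \eqref{H}.
\end{remark}

\section{Estimation of the moments of the environment}\label{sec:moments}

In this section and the next one, $c$ and $C$ denote positive constants depending only on $d$.

We construct the walk from stacks. Given $\omega$, each site $x$ carries an independent sequence $\xi_x=(\xi_x(j))_{j\ge1}$ of i.i.d.\ letters of $\Ec$ with law $\omega_x$. At its $j$-th visit to $x$, the walk makes the step $\xi_x(j)$. Under $\P^\nu$ the stacks are i.i.d., and each of them is exchangeable. Let $A_x(j)\in\Z_+^{\Ec}$ count the occurrences of each letter among the first $j$ letters of $\xi_x$.

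For $a\in\Z_+^{\Ec}$, write $|a|=\sum_ea(e)$ and $p^a=\prod_ep(e)^{a(e)}$. The moments of a law $\mu$ are $\mu[a]=\int p^a\mu(\mathrm dp)$. Let $P^m_\mu$ be the law of the first $m$ letters of a stack under $\P^\mu$. It gives mass $\mu[a]$ to each word with counts $a$. We compare the moments of order $m$ through
\[
\delta_m(\mu,\nu)=\sum_{|a|=m}\binom ma\big|\mu[a]-\nu[a]\big|=\|P_\mu^m-P_\nu^m\|_1,
\]
which is non-decreasing in $m$.

As in \cite{CFLLM}, the likelihood of the observed path is $\Lc(\mu)=\prod_x\mu[A_x(\ell_x)]$. Keeping only the first $m$ exits from each site gives
\[
\Lc_m(\mu)=\prod_x\mu[A_x(\ell_x\wedge m)].
\]
Let $\Mc_n$ be the set of powers of two in $[1,n]$. Our estimator nearly maximizes all these truncated likelihoods at once. It is any law $\est$ such that
\begin{equation}\label{eq:est}
\Gamma(\est)\le\inf_\mu\Gamma(\mu)+1,\qquad\text{where}\quad
\Gamma(\mu)=\max_{m\in\Mc_n}\ m^{-D/2}\log\frac{\sup_{\mu'}\Lc_m(\mu')}{\Lc_m(\mu)} .
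\end{equation}
The criterion $\Gamma$ is a convex function of finitely many moments of $\mu$.

The next lemma is a form of the abelian property of \cite{DFu}. Primed quantities refer to the walk built from $\xi'$.

\begin{lemma}\label{lem:abelian}
Let $\xi$ and $\xi'$ be two families of stacks that coincide outside a site $x$. Suppose that $S_s=x$ and that each letter $e$ occurs at most $\ell_x(s,e)$ times among the first $j$ letters of $\xi'_x$. Then $S'$ makes a $(j+1)$-th visit to $x$, at a time $s'\le s$, and $\ell'_z(s',e)\le\ell_z(s,e)$ for all $z$ and $e$.
\end{lemma}

\begin{proof}
Let $s'\le\infty$ be the time of this visit. We show by induction on $t\le s'$ that $\ell'_z(t,e)\le\ell_z(s,e)$ for all $z,e$. Suppose that this holds at a time $t<s'$, and let $z=S'_t$. If $z=x$, the next step reads one of the first $j$ letters of $\xi'_x$, so the inequalities persist. If $z\ne x$, then $S_s\ne z$, and counting arrivals at $z$ gives
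\[
\ell'_z(t)+1=\one_{\{z=0\}}+\sum_e\ell'_{z-e}(t,e)\le\one_{\{z=0\}}+\sum_e\ell_{z-e}(s,e)=\ell_z(s).
\]
The next letter read by $S'$ was therefore read by $S$ before time $s$, and the inequalities persist again. Summing them gives $t\le s$, hence $s'\le s$.
\end{proof}

We can now control the selection bias. The bound below is the one we would expect if $Y$ were binomial with parameters $N_n^M$ and $P_\nu^M(\Wc)$.

\begin{lemma}[Resampling inequality]\label{lem:resample}
Let $M\ge1$ and $\Wc\subset\Ec^M$. Let $Y$ be the number of sites $x$ such that $\ell_x\ge M$ and $(\xi_x(1),\dots,\xi_x(M))\in\Wc$. For every $\nu$ and every integer $y\ge1$,
\[
P_\nu^M(\Wc)\ \E^\nu\big[N_n^M\one_{\{Y<y\}}\big]\le y .
\]
\end{lemma}

\begin{proof}
Run the walk forever. Mark a site when it is left for the $M$-th time, provided its first $M$ letters form a word of $\Wc$. Let $F_x$ be the event that $x$ is among the first $y$ marked sites. Then $\sum_x\P^\nu(F_x)\le y$.

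Fix $x$ and obtain $\xi'$ by replacing $\xi_x$ with an independent stack having the annealed law. Then $\xi'$ has the same law as $\xi$. Suppose that $r_x\ge M$, that $Y<y$, and that $\xi'_x$ begins with a word of $\Wc$. At the last time $s<T_n$ such that $S_s=x$, we have $\ell_x(s,e)\ge M-1$ for all $e$. By Lemma~\ref{lem:abelian} with $j=M-1$, the walk $S'$ visits $x$ for an $M$-th time, and so marks it. By the same lemma, every site $z$ marked earlier by $S'$ has $\ell_z\ge M$, and so is counted in $Y$. Hence $F_x$ occurs for $\xi'$. This proves
\[
P_\nu^M(\Wc)\,\P^\nu(r_x\ge M,\ Y<y)\le\P^\nu(F_x),
\]
and it remains to sum over $x$.
\end{proof}

We also need a version of Markov exchangeability \cite{DFr}.

\begin{lemma}\label{lem:exch}
Let $m\ge1$ and $\Xc_m=\{x:\ell_x>2m\}$. Given $\Xc_m$ and $(A_x(2m))_{x\in\Xc_m}$, the words $(\xi_x(1),\dots,\xi_x(2m))$, $x\in\Xc_m$, are independent and uniform among the words with these counts.
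\end{lemma}

\begin{proof}
Let $x\in\Xc_m$, let $s<T_n$ be the time of the $(2m+1)$-th visit to $x$, and obtain $\xi'$ by permuting the first $2m$ letters of $\xi_x$. Apply Lemma~\ref{lem:abelian} with $j=2m$, and then again with the roles of $\xi$ and $\xi'$ exchanged. At time $s$ the two walks are both at $x$ and have crossed each edge equally often. They have therefore visited the same sites, and they coincide afterwards. So $T_n$, $\Xc_m$ and the counts are unchanged. Each conditioning event is thus invariant under separate permutations at its sites, and so is the law of $\xi$.
\end{proof}

Combined with a martingale argument, these two lemmas give the risk bound for the moments. It is proved in Section~\ref{sec:pfmoments}.

\begin{theorem}\label{thm:moments}
For every $\nu$, the random variable
\[
Z=\max_{m\in\Mc_n}\ m^{-D/2}\,N_n^{2m+1}\,\delta_m(\est,\nu)^2
\]
satisfies $\E^\nu[Z]\le Cu_n$.
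\end{theorem}

\section{Estimation of the distribution of the environment}\label{sec:law}

To pass from $\delta_m$ to $W_1$, we approximate Lipschitz functions by polynomials and bound their coefficients in the Bernstein basis. The next lemma is a multivariate version of \cite[Lemma 4.4]{VKVK}, without polynomial prefactor. It is proved in Section~\ref{sec:pfpoly}.

\begin{lemma}\label{lem:poly}
If $G$ is a polynomial of degree at most $k$ and $m\ge4k\ge4$, then, for all laws $\mu$ and $\nu$,
\[
\Big|\int G\ud(\mu-\nu)\Big|\le C\,\ee^{2k^2/m}\,\delta_m(\mu,\nu)\,\sup_\Delta|G| .
\]
\end{lemma}

It yields an oracle inequality, which plays the role of the one in \cite{DL}.

\begin{lemma}\label{lem:oracle}
For all powers of two $k,m$ with $4\le4k\le m\le n$ and $N_n^{2m+1}>0$,
\[
W_1(\est,\nu)\le\frac Ck\Bigg(1+\ee^{2k^2/m}\sqrt{\frac{Z\,k^D}{N_n^{2m+1}}}\Bigg).
\]
\end{lemma}

\begin{proof}
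Let $g$ be $1$-Lipschitz and extend it to the cube $[0,1]^{\Ec}$. By Jackson's theorem, for $j=\frac12,1,2,4,\dots,k$ there is a polynomial $G_j$ of degree at most $j$ with $|g-G_j|\le C/j$ on the cube. In particular $G_{1/2}$ is constant. For $j\ge1$, apply Lemma~\ref{lem:poly} to $G_j-G_{j/2}$ with $m_j=(4j^2)\wedge m\in\Mc_n$. We have $2j^2/m_j\le\frac12+2k^2/m$ and $\delta_{m_j}(\est,\nu)^2\le CZj^D/N_n^{2m+1}$. Therefore
\[
\int g\ud(\est-\nu)\le\frac Ck+C\ee^{2k^2/m}\sqrt{\frac Z{N_n^{2m+1}}}\ \sum_{j=1,2,4,\dots,k}j^{D/2-1}.
\]
As $D\ge3$, the sum is at most $Ck^{D/2-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $K=K_n(u_n)$. In view of Theorem~\ref{thm:moments}, it is enough to prove that
\begin{equation}\label{eq:pathwise}
K\,W_1(\est,\nu)\le C\big(1+\sqrt{Z/u_n}\big).
\end{equation}
Since $W_1$ is bounded, we may assume $K\ge16$. Then $n\ge I_n(K)\ge u_nK^D\geq K^2$. By \eqref{eq:IN}, there is $v>0$ for which $M=K\vee\lceil K^2/v\rceil$ satisfies $N_n^M\ge\frac12\ee^{v/2}I_n(K)$. Note that $v\ge K^2/M$. Replacing $M$ by $M\wedge K^2$, we get an integer $M\in[K,n]$ with
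\[
N_n^M\ge\tfrac14\,u_nK^D\ee^{K^2/(2M)} .
\]
Let $m$ be the largest power of two with $2m+1\le M$, so that $m\ge M/4$. Let $k$ be the power of two in $(K/32,K/16]$. Then $4k\le m$ and $4k^2/m\le K^2/(2M)$, and Lemma~\ref{lem:oracle} gives \eqref{eq:pathwise}.
\end{proof}

\section{Study of three regimes}\label{sec:regimes}

To prove Theorem~\ref{thm:rates}, we have to evaluate the resolution. Lower bounds on it come from building traps.

\begin{lemma}\label{lem:traps}
For $n$ large, $\P^\nu(K_n(u_n)<k_n)\le1/n$ in each of the following cases, uniformly in $\nu$ and for a suitable $c>0$:
\begin{enumerate}
\item[(i)] $\nu\in\Vc(\nu_0)$ with $\nu_0$ arbitrary, and $k_n=\lfloor c\log n\rfloor$;
\item[(ii)] $\nu\in\Vc(\nu_0)$ with $\nu_0$ uniformly elliptic and plain nestling, and $k_n=\lfloor\exp(c(\log n)^{1/d})\rfloor$;
\item[(iii)] $\nu\ge\varepsilon\lambda$, and $k_n=\lfloor c(n/u_n)^{\beta_d}\rfloor$.
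\end{enumerate}
\end{lemma}

The next lemma shows that the exponent in (iii) cannot be improved. Both lemmas are proved in Section~\ref{sec:pfN}.

\begin{lemma}\label{lem:notraps}
There is a law $\nu_0$, with density bounded from above and from below, such that for every $\beta>\beta_d$,
\[
\sup_{\nu\in\Vc(\nu_0)}\P^\nu(K_n\ge n^\beta)\longrightarrow0 .
\]
\end{lemma}

\begin{remark}
In case (iii), the cheapest way to visit a site $M$ times is to be trapped on one edge, which has probability of order $M^{-2D}$. The environment at such a site is close to a vertex of $\Delta$, so it says little about the rest of $\nu$. To get $r_x\ge M$, all the $2d$ neighbors of $x$ must send the walk back. This has probability of order $M^{-\kappa}$ with $\kappa=2dD$, and $\beta_d=1/(D+2\kappa)$. This is why $K_n$ is defined through $r_x$ rather than $\ell_x$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
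By Theorem~\ref{thm:upper},
\[
\E^\nu[W_1(\est,\nu)]\le C/k_n+C\,\P^\nu(K_n(u_n)<k_n),
\]
so Lemma~\ref{lem:traps} gives the three upper bounds. For the law $\nu_0$ of Lemma~\ref{lem:notraps}, we have $\Vc(\nu_0)\subset\Dc_\varepsilon$ when $\varepsilon$ is small. Theorem~\ref{thm:lower} with $k=\lceil n^\beta\rceil$ then completes (iii).

We turn to the lower bounds in (i) and (ii). If $\nu$ and $\nu_0$ have the same moments up to order $k$, their likelihoods agree on the event $\{\max_x\ell_x<k\}$, on which $K_n<k$. By the quenched Markov property and translation invariance,
\begin{equation}\label{eq:maxloc}
\P^{\nu_0}\big(\max_x\ell_x\ge k\big)\le(2n+1)^d\,\P^{\nu_0}(\ell_0(\infty)\ge k).
\end{equation}
Hence Theorem~\ref{thm:lower} gives $\Rc_n(\Vc(\nu_0))\ge c/k$ whenever $k\ge\log n$ and the right-hand side of \eqref{eq:maxloc} is at most $1/2$.

If $\nu_0$ is non-nestling, there are a unit vector $v$ and $\eta>0$ with $\sum_ep(e)\,e\cdot v\ge\eta$ a.s. Then $\sum_ep(e)\ee^{-\eta e\cdot v/2}\le1-\eta^2/4$. By optional stopping, the quenched probability of returning to $0$ is at most $1-\eta^2/4$. We can thus take $k=\lceil C\log n\rceil$.

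Under uniform ellipticity and (T), the first regeneration time $\tau_1$, after which the walk never returns to $0$, satisfies
\[
\P^{\nu_0}(\tau_1>t)\le\exp(-(\log t)^\alpha)\quad\text{for $t$ large.}
\]
This holds for every $\alpha<2d/(d+1)$ by \cite{Szn01,Szn02}, and for every $\alpha<d$ when $d\ge4$ by \cite[Proposition 2.2]{Ber}. Since $\ell_0(\infty)\le\tau_1$, we can take $k=\lceil\exp((\log n)^b)\rceil$ as soon as $b\alpha>1$.
\end{proof}

\section{Proofs}\label{sec:proofs}

Constants may change from line to line. In Sections~\ref{sec:pfmoments} and~\ref{sec:pfpoly}, they depend only on $d$.

\subsection{Proof of Theorem~\ref{thm:moments}}\label{sec:pfmoments}

For $m\in\Mc_n$, put $H_m=m^{D/2}(\log n)^{D/2+1}$. We first prove three lemmas about a single stack.

\subsubsection{Discretization of the model}

The first lemma is an entropy bound obtained by matching moments, in the spirit of \cite{GV}.

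\begin{lemma}\label{lem:net}
There is a set $\Nc_m$ of laws, with $\log|\Nc_m|\le CH_m$, such that every law $\mu$ has an approximation $\mu^*\in\Nc_m$ satisfying $\delta_m(\mu,\mu^*)\le3/n$ and $\Lc_m(\mu^*)\ge\Lc_m(\mu)/4$.
\end{lemma}

\begin{proof}
Number the letters from $1$ to $D+1$. Parametrize the closed simplex by $\theta\in(\R/2\pi\Z)^D$ through
\[
p_i(\theta)=\cos^2\theta_i\prod_{l<i}\sin^2\theta_l\quad(i\le D),\qquad p_{D+1}(\theta)=\prod_{l\le D}\sin^2\theta_l .
\]
Since $|\cos(t+\ii y)|^2+|\sin(t+\ii y)|^2=\cosh2y\le\ee^{2y^2}$, we have $\|p(\theta+\ii y)\|_1\le\ee^{2|y|^2}$ for $y\in\R^D$. The map $\theta\mapsto p(\theta)^{\otimes m}$ is a trigonometric polynomial with values in $\ell^1(\Ec^m)$. Shifting the contour shows that its Fourier coefficients satisfy
\[
\|F_j\|_1\le\inf_y\ee^{2m|y|^2-j\cdot y}=\ee^{-|j|^2/(8m)},\qquad j\in\Z^D .
\]
Lifting $\mu$ to the torus, we get $P_\mu^m=\sum_jc_j(\mu)F_j$ with $|c_j(\mu)|\le1$.

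Let $\epsilon=(n+1)^{-D-1}$. The indices $|j|>C\sqrt{m\log n}$ contribute at most $\epsilon/4$ in norm. There remain at most $C(m\log n)^{D/2}$ coefficients, which we discretize with precision $n^{-C}$. This gives a set of at most $\ee^{CH_m}$ laws such that every $\mu$ satisfies $\delta_m(\mu,\mu')\le\epsilon$ for some $\mu'$ in the set.

Put $\mu^*=(1-\frac1n)\mu'+\frac1n\lambda$. Then $\delta_m(\mu,\mu^*)\le3/n$. For $|a|\le m$,
\[
\binom{|a|}a\lambda[a]=\binom{|a|+D}D^{-1}\ge n\epsilon\ge n\binom{|a|}a\big(\mu[a]-\mu'[a]\big).
\]
Thus $\mu^*[a]\ge(1-\frac1n)\mu[a]$. As $\Lc_m$ has at most $n$ non-trivial factors, the lemma follows.
\end{proof}

\subsubsection{Two comparison lemmas}

Let $\mu(e|a)=\mu[a+\one_e]/\mu[a]$. This is the probability under $\P^\mu$, given the past, that the walk leaves its current site by $e$, when the previous exits from this site have counts $a$. Define
\[
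h_\mu(a)=1-\sum_e\sqrt{\mu(e|a)\nu(e|a)},\qquad
\Phi_\mu(\xi_x)=1\wedge\sum_{j=0}^{m-1}h_\mu(A_x(j)).
\]
The following bound of the total variation by the Hellinger process is of the type introduced in \cite{KLS}.

\begin{lemma}\label{lem:hell}
For every law $\mu$, $\delta_m(\mu,\nu)\le C\,\E^\nu\big[\sqrt{\Phi_\mu(\xi_0)}\big]$.
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_\mu(\xi_0)$ and, for $j<m$, $h_j=h_\mu(A_0(j))$ and
\[
\zeta_j=\sqrt{\frac{\mu(\xi_0(j+1)|A_0(j))}{\nu(\xi_0(j+1)|A_0(j))}}-1 .
\]
Given the first $j$ letters, $\zeta_j$ has mean $-h_j$ and second moment $2h_j$. Moreover,
\[
\delta_m(\mu,\nu)=2\,\E^\nu\Big(1-\prod_j(1+\zeta_j)^2\Big)_+\le4\,\E^\nu\Big(1-\prod_j(1+\zeta_j)\Big)_+ .
\]
We have $1-\prod_j(1+\zeta_j)\le|\sum_j\zeta_j|+4\sum_j\zeta_j^2$. This is clear if some $\zeta_j\le-1/2$, and otherwise follows from $\log(1+\zeta)\ge\zeta-\zeta^2$.

Let $\zeta'_j=\zeta_j\one_{\{h_0+\dots+h_j\le1\}}$, where the indicator is predictable. The sequences $\zeta$ and $\zeta'$ differ with probability at most $\E^\nu\Phi$, and $\E^\nu\sum_j\zeta_j'^2\le2\E^\nu\Phi$. The sum $\sum_j\zeta'_j$ is within $\Phi$ of a martingale $X$ with predictable variation $\langle X\rangle\le2\Phi$. The Burkholder--Gundy inequality $\E|X|\le C\E\langle X\rangle^{1/2}$ and the bound $\Phi\le\sqrt\Phi$ conclude the proof.
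\end{proof}

For $|b|=2m$, let $\phi_\mu(b)$ be the mean of $\Phi_\mu$ over the words of length $2m$ with counts $b$.

\begin{lemma}\label{lem:cells}
The set $\{b:|b|=2m\}$ can be split into at most $CH_m$ cells such that $\phi_\mu(b)\le C\phi_\mu(b')+Cn^{-2}$ for every $\mu$ and all $b,b'$ in the same cell.
\end{lemma}

\begin{proof}
Cut $\R^{\Ec}$ into cubes of side $\rho=1/(20\sqrt{\log n})$, and group the vectors $b$ according to the cube containing $(\sqrt{b(e)})_e$. These points lie on a sphere of radius $\sqrt{2m}$, so there are at most $C(m\log n)^{D/2}$ cells.

The function $\Phi_\mu\in[0,1]$ depends only on the first $m$ letters. Write $(i)_j=i(i-1)\cdots(i-j+1)$. A uniform word with counts $b$ begins with a given word of length $m$ and counts $a$ with probability $\prod_e(b(e))_{a(e)}/(2m)_m$. By Hoeffding's inequality for sampling without replacement, outside an event of probability $4dn^{-2}$,
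\begin{equation}\label{eq:typ}
|a(e)-b(e)/2|\le\sqrt{b(e)\log n}\qquad\text{for all }e .
\end{equation}
It suffices to show that, under \eqref{eq:typ}, the above probability changes by a bounded factor when $b$ is replaced by $b'$.

If $b'(e)\ne b(e)$, then $1\le|b'(e)-b(e)|\le\rho(2\sqrt{b(e)}+\rho)$. This forces $b(e)\ge81\log n$ and $|b'(e)-b(e)|\le\sqrt{b(e)/\log n}$. For $i$ between $b(e)$ and $b'(e)$, we then have
\[
\frac{(i)_{a(e)}}{(i-1)_{a(e)}}=\frac i{i-a(e)}=2\exp\Big(O\big(\sqrt{\log n/b(e)}\big)\Big).
\]
Therefore $(b'(e))_{a(e)}/(b(e))_{a(e)}=2^{b'(e)-b(e)}\ee^{O(1)}$. In the product over $e$, the powers of $2$ cancel because $|b|=|b'|$.
\end{proof}

\subsubsection{Conclusion of the proof of Theorem~\ref{thm:moments}}

For fixed $m$ and $\mu$, each of the three variables
\begin{gather*}
\frac{\Lc_m(\mu)}{\Lc_m(\nu)},\qquad
\sqrt{\frac{\Lc_m(\mu)}{\Lc_m(\nu)}}\exp\Big(\sum_{x\in\Xc_m}\Phi_\mu(\xi_x)\Big),\\
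\exp\Big(\sum_{x\in\Xc_m}\big(\tfrac12\phi_\mu(A_x(2m))-\Phi_\mu(\xi_x)\big)\Big)
\end{gather*}
has expectation at most $1$ under $\P^\nu$. To see this for the first two, follow the truncated likelihood ratio along the trajectory. A step $e$ from a site with current counts $a$, $|a|<m$, multiplies it by $\mu(e|a)/\nu(e|a)$, and other steps leave it unchanged. This factor has conditional mean $1$, and its square root has conditional mean $1-h_\mu(a)\le\ee^{-h_\mu(a)}$. We apply optional stopping at $T_n$ to the two resulting non-negative supermartingales, and note that the sum of the terms $h_\mu(a)$ up to $T_n$ is at least $\sum_{x\in\Xc_m}\Phi_\mu(\xi_x)$. For the third variable, use Lemma~\ref{lem:exch} and $\ee^{-t}\le1-t/2$ on $[0,1]$.

By Markov's inequality, there is an event $\Omega$, with $\P^\nu(\Omega^c)\le3|\Mc_n|n^{-2}$, on which these variables are at most $n^2|\Nc_m|\le\ee^{CH_m}$ for all $m\in\Mc_n$ and $\mu\in\Nc_m$.

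We work on $\Omega$. The first bound and Lemma~\ref{lem:net} give $\Gamma(\nu)\le C(\log n)^{D/2+1}$. By \eqref{eq:est}, it follows that $\Lc_m(\est)\ge\ee^{-CH_m}\Lc_m(\nu)$ for all $m\in\Mc_n$. Fix $m$ and let $\mu\in\Nc_m$ be the approximation of $\est$. The second bound gives $\sum_{x\in\Xc_m}\Phi_\mu(\xi_x)\le CH_m$, and the third then gives
\[
\sum_{x\in\Xc_m}\phi_\mu(A_x(2m))\le CH_m .
\]
For each cell $B$ of Lemma~\ref{lem:cells}, let
\[
Y_B=\#\{x\in\Xc_m:A_x(2m)\in B\},\quad P_B=\P^\nu(A_0(2m)\in B),\quad \phi_B=\max_{b\in B}\phi_\mu(b).
\]
That lemma implies $\sum_B(Y_B+1)\phi_B\le CH_m$. By Lemma~\ref{lem:hell} and the Jensen and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:CS}
\delta_m(\mu,\nu)^2\le C\Big(\sum_BP_B\sqrt{\phi_B}\Big)^2\le CH_m\sum_B\frac{P_B^2}{Y_B+1}.
\end{equation}

Now $(Y_B+1)^{-1}\le\sum_y\frac2y\one_{\{Y_B<y\}}$, where $y$ runs over the powers of two in $[1,2n+2]$. Lemma~\ref{lem:resample} with $M=2m+1$ therefore gives
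\[
\E^\nu\Big[N_n^{2m+1}\sum_B\frac{P_B^2}{Y_B+1}\Big]\le C\log n\sum_BP_B=C\log n .
\]
Insert this in \eqref{eq:CS}, use $\delta_m(\est,\mu)\le3/n$, and sum over $m\in\Mc_n$. We obtain $\E^\nu[Z\one_\Omega]\le C(\log n)^{D/2+3}\le Cu_n$. Since $Z\le4n$, the contribution of $\Omega^c$ is bounded. \qed

\subsection{Proof of Lemma~\ref{lem:poly}}\label{sec:pfpoly}

Assume $\sup_\Delta|G|=1$. For $z\in\mathbb C^{\Ec}$ and $\chi=\sum_ez(e)$, write
\[
\widetilde G(z)=\chi^mG(z/\chi)=\sum_{|a|=m}\binom mag_az^a .
\]
Since $\widetilde G=G$ on $\Delta$, it suffices to prove that $|g_a|\le C\ee^{2k^2/m}$. Fix $a$, let $p=a/m$, and take $z(e)=p(e)\ee^{\ii\theta_e}$ with independent uniform angles $\theta_e$. Then
\begin{equation}\label{eq:coef}
\binom map^a\,|g_a|\le\E|\widetilde G(z)| .
\end{equation}

We first bound $G$ outside the simplex; this is Baran's estimate \cite{Bar}. Suppose $\chi\ne0$ and let $\sigma=\sqrt{1-|\chi|^2}$. Choose $v\in\mathbb C^{\Ec}$ with $v(e)^2=z(e)/\chi$. As $\sum_ev(e)^2=1$, we can write $v=w\cosh t+\ii w'\sinh t$, with $t\ge0$ and $w,w'$ real and orthonormal. Here $\cosh2t=\sum_e|v(e)|^2=1/|\chi|$, so $\ee^{2t}=(1+\sigma)/|\chi|$. The function
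\[
\vartheta\mapsto G\Big(\big((w(e)\cos\vartheta+w'(e)\sin\vartheta)^2\big)_{e}\Big)
\]
is a trigonometric polynomial of degree at most $2k$, bounded by $1$ on $\R$. Its value $G(z/\chi)$ at $\vartheta=\ii t$ thus has modulus at most $\ee^{2kt}$. Since $k\le m/4$,
\[
|\widetilde G(z)|\le|\chi|^{m-k}(1+\sigma)^k\le\ee^{-3m\sigma^2/8+k\sigma}\le\ee^{2k^2/m}\,\ee^{-m\sigma^2/4}.
\]

Let $e_*$ maximize $a(e)$. Then
\[
m\sigma^2=m\sum_{e,e'}p(e)p(e')\big(1-\cos(\theta_e-\theta_{e'})\big)\ge\frac1{2d}\sum_ea(e)\big(1-\cos(\theta_e-\theta_{e_*})\big),
\]
so $\E\,\ee^{-m\sigma^2/4}\le C\prod_{e\ne e_*}(1+a(e))^{-1/2}$. By Stirling's formula, this product is at most $C\binom map^a$. The result follows from \eqref{eq:coef}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Constants may now depend on $\nu_0$. Enumerate the letters as $f_0,\dots,f_D$, fix $p_0\in O$, and set
\[
p(t)=p_0+\rho\sum_{i=1}^Dt_i(\one_{f_i}-\one_{f_0}),\qquad t\in[-4,4]^D,
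\]
with $\rho$ so small that all these points are in $O$. We identify $t$ with $p(t)$. By \eqref{H}, $\nu_0\ge2c_1\ud t$ on $[-4,4]^D$ for some $c_1>0$.

Let $J\ge1$ be an integer. Call a function $\psi$ \emph{admissible} if it vanishes outside $[-1,1]^D$, if $|\psi|\le1$, and if
\begin{equation}\label{eq:orth}
\int t_1^l\,\psi(t)\ud t_1=0\qquad\text{for }0\le l<J\text{ and all }t_2,\dots,t_D .
\end{equation}
Then $\nu_\psi=\nu_0+c_1\psi(t)\ud t$ belongs to $\Vc(\nu_0)$, and $\nu_\psi[a]=\nu_0[a]$ for $|a|<J$.

\subsubsection{Control of the likelihood ratio}

\begin{lemma}\label{lem:ratio}
There are $c,C>0$, independent of $J$, such that for every admissible $\psi$ and every $a$, with $r=\min_ea(e)$,
\[
\Big|\frac{\nu_\psi[a]}{\nu_0[a]}-1\Big|\le C\ee^{-cJ}+C\ee^{-cJ^2/r}.
\]
The last term is $0$ when $r=0$.
\end{lemma}

\begin{proof}
We may assume that $s=|a|\ge J$. Let $c_2\in(0,\frac1{2d})$ be a small constant.

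Suppose first that $r\le c_2s$. Let $e$ minimize and $e'$ maximize $a$. The translation by $\rho(\one_{e'}-\one_e)$ maps $[-1,1]^D$ into $[-2,2]^D$. Since $p(e)\ge2\rho$ on $[-1,1]^D$, it multiplies $p^a$ by at least $(1+\rho)^{s/(2d)}2^{-r}$, which is at least $\ee^{cs}$ if $c_2$ is small. Hence $\int_{[-1,1]^D}p(t)^a\ud t\le C\ee^{-cJ}\nu_0[a]$, which settles this case.

Suppose now that $r>c_2s$. Fix $t_2,\dots,t_D\in[-1,1]$, and regard $\psi$ and $F=p^a$ as functions of the first coordinate. It suffices to prove
\begin{equation}\label{eq:1d}
\Big|\int_{-1}^1F\psi\Big|\le C\ee^{-J^2/(8s)}\int_{-3}^3F
\end{equation}
and to integrate over the other coordinates. We may assume $J^2\ge4s$, as \eqref{eq:1d} is trivial otherwise. The polynomial $F$ has degree at most $s$, and its zeros are real and outside $(-4,4)$. Therefore
\begin{equation}\label{eq:growth}
|F(x+\ii y)|\le F(x)\,\ee^{sy^2/2}\qquad\text{for }|x|\le3 .
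\end{equation}

Let $\Psi(z)=\int_{-1}^1\psi(x)(z-x)^{-1}\ud x$ for $z\notin[-1,1]$. Since $|\psi|\le1$, we have $|\mathrm{Im}\,\Psi|<\pi$, so $|\tanh(\Psi/4)|<1$. By \eqref{eq:orth}, $\Psi(z)=O(|z|^{-J})$ at infinity. Write $z=(w+w^{-1})/2$ with $0<|w|<1$. The Schwarz lemma gives $|\tanh(\Psi(z)/4)|\le|w|^J$, hence $|\Psi(z)|\le8|w|^J$ whenever $|w|^J\le1/2$.

Put $y_0=J/(2s)\le1/2$. The distance from $z$ to $[-1,1]$ is at most $\sinh\log(1/|w|)$. If this distance is at least $y_0$, then $|w|\le\ee^{-y_0/2}$, and so $|\Psi(z)|\le8\ee^{-J^2/(4s)}$. Choose $R\in[2,3]$ with $F(R)+F(-R)\le\int_{-3}^3F$. Integrate along the boundary of the rectangle $[-R,R]+\ii[-y_0,y_0]$. Cauchy's formula and \eqref{eq:growth} give
\[
\Big|\int_{-1}^1F\psi\Big|=\frac1{2\pi}\Big|\oint F\Psi\Big|\le C\ee^{-J^2/(4s)}\ee^{sy_0^2/2}\int_{-3}^3F,
\]
which is \eqref{eq:1d}.
\end{proof}

Take $J=J_0k$, where $J_0\ge2$ is an integer with $cJ_0\ge1$ for the constant $c$ of Lemma~\ref{lem:ratio}. Since $k\ge\log n$, the bound of the lemma is at most $C/n+C\one_{\{r\ge k\}}\ee^{-k^2/r}$. Multiplying over the sites gives $\Lc(\nu_\psi)\le\ee^{C(1+I_n(k))}\Lc(\nu_0)$. In particular,
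\begin{equation}\label{eq:LR}
\Lc(\nu_\psi)\le\ee^{C_1k^D}\Lc(\nu_0)\qquad\text{on }\{K_n<k\},
\end{equation}
where $C_1$ does not depend on $J_0$.

\subsubsection{Conclusion of the proof of Theorem~\ref{thm:lower}}

Cut $[-1,1]^D$ into $L=(2J)^D$ cubes $Q_1,\dots,Q_L$ of side $1/J$. For $\beta\in\R^L$, let
\[
\psi_\beta(t)=\prod_{i=1}^D\sin(\pi Jt_i)\ \sum_{l=1}^L\beta_l\one_{Q_l}(t).
\]
Condition \eqref{eq:orth} imposes $J$ linear equations on each row of $2J$ cubes. It defines a subspace $V\subset\R^L$ of dimension $h\ge L/2$. Vaaler's theorem \cite{Vaa} states that the section of $[-1,1]^L$ by any $h$-dimensional subspace has volume at least $2^h$. A Euclidean ball of radius $\sqrt h/5$ in $V$ has volume at most $(2\pi\ee/25)^{h/2}\le1$. So $V\cap[-1,1]^L$ contains a set $\mathcal B$ of at least $2^h$ points at mutual distances at least $\sqrt h/5$.

For $\beta\in\mathcal B$, the function $\psi_\beta$ is admissible; write $\nu_\beta=\nu_{\psi_\beta}$. If $\beta\ne\beta'$ in $\mathcal B$, the function $\psi_{\beta-\beta'}$ is $CJ$-Lipschitz and
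\[
\int\psi_{\beta-\beta'}\ud(\nu_\beta-\nu_{\beta'})=c_1|\beta-\beta'|^2/L\ge c_1/50 .
\]
Hence $W_1(\nu_\beta,\nu_{\beta'})\ge2c/k$, with $c$ depending on $J_0$. The events
\[
E_\beta=\{K_n<k,\ W_1(\widetilde\nu,\nu_\beta)<c/k\}
\]
are therefore disjoint, and \eqref{eq:LR} gives $\sum_\beta\P^{\nu_\beta}(E_\beta)\le\ee^{C_1k^D}$. One of the terms is at most $2^{-h}\ee^{C_1k^D}$. As $h\ge(J_0k)^D$, this is at most $\ee^{-k^D}$ for a large enough constant $J_0$. \qed

\subsection{Asymptotics of $N_n^M$}\label{sec:pfN}

Let $\kappa=2dD$, so that $\beta_d=1/(D+2\kappa)$. Constants are uniform over the class of laws under consideration.

\subsubsection{Proof of Lemma~\ref{lem:traps}}

Let $\Lambda_L=\{-L,\dots,L\}^d$. Suppose that, from any starting point in $\Lambda_L$, the walk makes $M$ jumps along each edge leaving $0$ before exiting $\Lambda_L$, with annealed probability at least $\theta$. Then
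\begin{equation}\label{eq:binom}
N_n^M\ \text{ stochastically dominates }\ \mathrm{Bin}\big(\lfloor n/|\Lambda_L|\rfloor,\theta\big).
\end{equation}
Indeed, tile $\Z^d$ by translates of $\Lambda_L$. When the walk first enters a tile, the environment of this tile is independent of the past. With conditional probability at least $\theta$, the walk then makes the required jumps from the center of the tile before leaving it. For the first $\lfloor n/|\Lambda_L|\rfloor$ tiles entered, these jumps occur before $T_n$.

\smallskip\noindent(i) Choose $\eta>0$ with $\nu_0(\min_ep(e)\ge\eta)\ge1/2$ and take $L=1$. Going to $0$ and making $M$ round trips to each neighbor takes at most $d+4dM$ steps, so $\theta=4^{-3^d}\eta^{d+4dM}$ is suitable. Let $M=k_n$, with $c$ small. By \eqref{eq:binom}, $N_n^M\ge\sqrt n$ with probability at least $1-1/n$. In that case $I_n(k_n)\ge\sqrt n\,\ee^{-k_n}\ge u_nk_n^D$.

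\smallskip\noindent(ii) We use the naive traps of Sznitman \cite{Szn00}. By compactness, there is $\eta>0$ such that every $\nu\in\Vc(\nu_0)$ has ellipticity constant at least $\eta$ and satisfies $\nu(\sum_ep(e)\,e\cdot v\le-\eta)\ge\eta$ for all unit vectors $v$. With probability at least $\eta^{|\Lambda_L|}$, we thus have $\sum_e\omega_y(e)\,e\cdot y\le-\eta|y|$ for all $y\in\Lambda_L$.

In such an environment, $\exp(\eta|S_t|/2)$ is a supermartingale as long as $1/\eta\le|S_t|<L$. By ellipticity, an excursion from $0$ spends a bounded mean time in $\{|y|<1/\eta\}$. It therefore reaches distance $L$ with probability at most $C\ee^{-\eta L/2}$. Take $M$ large and $L=\lceil C\log M\rceil$. With probability at least $1/2$, the first $\lceil2M/\eta\rceil$ excursions stay in $\Lambda_L$ and use each edge leaving $0$ at least $M$ times. Reaching $0$ within $\Lambda_L$ has probability at least $\eta^{dL}$. So $\theta=\exp(-C(\log M)^d)$ is suitable. With $M=k_n^2$ and $c$ small, we again get $N_n^M\ge\sqrt n$ with probability at least $1-1/n$, and then $I_n(k_n)\ge\sqrt n/\ee\ge u_nk_n^D$.

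\smallskip\noindent(iii) Take $L=1$ and $M$ large. Require that $\omega_e(-e)\ge1-1/M$ at the $2d$ neighbors $e$ of $0$, and that $\min_e\omega_y(e)\ge1/(4d)$ at the other sites $y$ of $\Lambda_1$. Since $\lambda(p(e)\ge1-1/M)=M^{-D}$, this has probability at least $cM^{-\kappa}$. In such an environment, with probability bounded from below, the walk goes directly to $0$, and its first $8dM$ excursions have length two and use each edge at least $M$ times. So $\theta=cM^{-\kappa}$ is suitable. With $M=k_n^2$, \eqref{eq:binom} gives $I_n(k_n)\ge N_n^M/\ee\ge c'nk_n^{-2\kappa}$ with probability at least $1-1/n$. This exceeds $u_nk_n^D$ if the constant in $k_n$ is small. \qed

\subsubsection{Proof of Lemma~\ref{lem:notraps}}

Call $\bar x=x_1+\dots+x_d$ the level of $x$, and let $p^-=\sum_ip(-e_i)$. For a small $\gamma>0$, depending only on $d$, set
\[
\lambda'=\lambda(\,\cdot\mid p^-\le\gamma),\qquad\nu_0=\gamma\lambda+(1-\gamma)\lambda' .
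\]
Let $\nu\in\Vc(\nu_0)$. Its density is bounded, so
\begin{equation}\label{eq:neg}
\int\prod_ep(e)^{-s}\,\nu(\mathrm dp)\le C_{s,\gamma}<\infty\qquad\text{for }0<s<1 .
\end{equation}

\paragraph{Step 1: backtracking.} We use Kalikow's argument \cite{Kal}. Under $\lambda$, we have $p=((1-p^-)U,p^-U')$, where $U$ and $U'$ are uniform probability vectors on the positive and the negative directions, $p^-$ has law $\mathrm{Beta}(d,d)$, and the three are independent. For non-zero $f\in[0,1]^{\Ec}$, the ratio of $p\cdot f$ to $(U,U')\cdot f$ lies between $p^-\wedge(1-p^-)$ and $1$. As $d\ge2$, the inverse of $p^-\wedge(1-p^-)$ is $\lambda$-integrable. Hence $\int(p\cdot f)^{-1}\ud\lambda\le C_d\int(p\cdot f)^{-1}\ud\lambda'$, and consequently
\begin{equation}\label{eq:kal}
\int\frac{p^-}{p\cdot f}\,\nu(\mathrm dp)\le C_d\,\gamma\int\frac1{p\cdot f}\,\nu(\mathrm dp).
\end{equation}

Let $\Lambda\ni0$ be a finite set, $\tau_\Lambda$ its exit time, and $G(x)$ the quenched mean number of visits to $x\in\Lambda$ before $\tau_\Lambda$. Then
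\[
G(x)=\frac{\P_\omega(\text{hit $x$ before }\tau_\Lambda)}{\omega_x\cdot f},\qquad f(e)=\P_\omega^{x+e}(\text{exit $\Lambda$ before hitting }x).
\]
The denominator is at least the geometric mean of the probabilities of the $2d$ straight paths from $x$ to $\Lambda^c$. So $\E^\nu G(x)<\infty$ by \eqref{eq:neg}. Neither the numerator nor $f$ depends on $\omega_x$, so \eqref{eq:kal} gives $\E^\nu[G(x)\omega_x^-]\le C_d\gamma\,\E^\nu G(x)$.

Put $\alpha=\frac12\log(1/\gamma)$ and $g(x)=\exp(w\cdot x-\alpha\bar x)$, with $w\in[-1,1]^d$. For $\gamma$ small, $\ee^{1-\alpha}+C_d\gamma\,\ee^{1+\alpha}\le1$, and therefore
\[
\E^\nu g(S_{\tau_\Lambda})-1=\sum_{x\in\Lambda}g(x)\,\E^\nu\Big[G(x)\Big(\sum_e\omega_x(e)g(e)-1\Big)\Big]\le0 .
\]
Letting $\Lambda$ increase to $\{g<\ee^r\}$, we get $\P^\nu(\exists t:g(S_t)\ge\ee^r)\le\ee^{-r}$ for $r>0$. The choices $w=0$ and $w\in\{-1,1\}^d$ give
\begin{equation}\label{eq:back}
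\P^\nu(\exists t:\bar S_t\le-j)\le\ee^{-\alpha j},\qquad
\P^\nu(\exists t:|S_t|_1-\alpha\bar S_t\ge r)\le2^d\ee^{-r}.
\end{equation}

\paragraph{Step 2: escape probability.} Let $q=\max_e\P_\omega^e(\text{never hit }0)$. We claim that
\begin{equation}\label{eq:q}
\E^\nu[q^{-s\kappa}]\le C_s\qquad\text{for }0<s<1 .
\end{equation}
We use disjoint paths, as is customary for finite traps; compare \cite{ST}.

There are $\kappa$ pairs $(y,e)\in\Ec^2$ with $e\ne-y$. For each pair, start a path at $y$ in direction $e$. If $e$ is a positive direction, go straight until level $3$. If $e=-e_i$, go straight until the $i$-th coordinate equals $-j$, where the integers $j\ge2$ are distinct for distinct paths; then follow a direction $e_{i'}$, $i'\ne i$, until level $3$. These paths avoid $0$. Segments with the same direction lie on different lines, so no directed edge is used twice. Each endpoint has exactly one coordinate larger than $1$, and so determines the line of the last segment. The $\kappa$ endpoints $z$ are therefore distinct.

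Let $\Pi$ be the product of the transition probabilities along all these paths, and let $Q_y=\P^y_\omega(\bar S_t\ge3\text{ for all }t)$. Then $q^\kappa\ge\Pi\prod_zQ_z$. The variable $\Pi$ involves only sites below level $3$, so it is independent of the $Q_z$, and $\E^\nu\Pi^{-s}\le C_s$ by \eqref{eq:neg}. It remains to bound $\E^\nu\prod_zQ_z^{-1}$.

Let $L^*$ be the least $L\ge0$ such that $Q_{z+Le_i}\ge1/2$ for all endpoints $z$ and $i\in\{1,2\}$. By \eqref{eq:back} and Markov's inequality, $\P^\nu(L^*\ge L)\le4\kappa\ee^{-\alpha L}$. From $z$, the walk may first follow either of the two rays for $L^*$ steps. The geometric mean of the two resulting lower bounds gives
\[
\prod_zQ_z\ge2^{-\kappa}\,\Theta_{L^*}^{1/2},\qquad\text{where}\quad\Theta_L=\prod_z\prod_{i=1}^2\prod_{j=0}^{L-1}\omega_{z+je_i}(e_i).
\]
The edges in $\Theta_L$ are distinct, because the $z$ are distinct points on one level. The description of $\lambda$ in Step 1 shows that $\int(p(e_1)p(e_2))^{-3/4}\ud\nu\le C_0$, with $C_0$ independent of $\gamma\le1/2$. So $\E^\nu\Theta_L^{-3/4}\le C_0^{2\kappa L}$, and H\"older's inequality gives
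\[
\E^\nu\Theta_{L^*}^{-1/2}\le\sum_{L\ge0}C_0^{4\kappa L/3}\big(4\kappa\ee^{-\alpha L}\big)^{1/3}.
\]
We fix $\gamma$ so small that this series converges. This proves \eqref{eq:q}.

\paragraph{Step 3: counting sites.} Let $R=\lceil(\log n)^2\rceil$, and measure distances in $\ell^1$. The annealed probability that the walk reaches distance $R$ from $0$ and later returns to $0$ is at most $CR^d\ee^{-R/2}$. Indeed, let $y$ be the first point reached at distance $R$. The second bound in \eqref{eq:back} handles the case $\alpha\bar y\le R/2$. The first one, with a union bound over $y$, handles the case $\alpha\bar y>R/2$. Let $\Omega$ be the event that no such long return occurs at any site $x$ with $|x|_1\le n$. Then $\P^\nu(\Omega)\to1$, uniformly in $\nu$.

Let $B_x$ be the ball of radius $R$ around $x$, and let
\[
q_x=\max_e\P_\omega^{x+e}(\text{reach distance $R$ from $x$ before hitting }x).
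\]
Then $q_x$ depends only on the environment in $B_x$, and $q_0\ge q$. On $\Omega\cap\{r_x\ge M\}$, the walk enters $B_x$ by time $T_n$. After that, its first $M-1$ excursions from $x$ along the maximizing edge all return without reaching distance $R$. The quenched probability of entering $B_x$ by time $T_n$ does not depend on the environment in $B_x$. Hence
\[
\P^\nu(\Omega,\ r_x\ge M)\le\P^\nu(\text{enter $B_x$ by time }T_n)\ \E^\nu\big[(1-q)^{M-1}\big].
\]
The first factors sum over $x$ to at most $(n+1)|B_0|$. The second is at most $C_sM^{-s\kappa}$ by \eqref{eq:q}. Using \eqref{eq:IN}, we obtain
\[
\E^\nu[N_n^M\one_\Omega]\le C_snR^dM^{-s\kappa},\qquad\E^\nu[I_n(k)\one_\Omega]\le C_snR^dk^{-2s\kappa}.
\]
For $k\ge2$, it follows that $\P^\nu(K_n\ge k)\le\P^\nu(\Omega^c)+C_snR^dk^{-D-2s\kappa}$. Take $k=\lceil n^\beta\rceil$, and $s$ so close to $1$ that $\beta(D+2s\kappa)>1$. \qed

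\begin{thebibliography}{99}\small
\bibitem{AE} O.~Adelman and N.~Enriquez. Random walks in random environment: what a single trajectory tells. \emph{Israel J. Math.} 142, 2004.
\bibitem{AD} P.~Andreoletti and R.~Diel. The heavy range of randomly biased walks on trees. \emph{Stochastic Process. Appl.} 130, 2020.
\bibitem{Bar} M.~Baran. Siciak's extremal function of convex sets in $\mathbb C^N$. \emph{Ann. Polon. Math.} 48, 1988.
\bibitem{Ber} N.~Berger. Slowdown estimates for ballistic random walk in random environment. \emph{J. Eur. Math. Soc.} 14, 2012.
\bibitem{CFLLM} F.~Comets, M.~Falconnet, O.~Loukianov, D.~Loukianova and C.~Matias. Maximum likelihood estimator consistency for a ballistic random walk in a parametric random environment. \emph{Stochastic Process. Appl.} 124, 2014.
\bibitem{DG} S.~Delattre and S.~Ga\"iffas. Nonparametric regression with martingale increment errors. \emph{Stochastic Process. Appl.} 121, 2011.
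\bibitem{DFr} P.~Diaconis and D.~Freedman. De Finetti's theorem for Markov chains. \emph{Ann. Probab.} 8, 1980.
\bibitem{DFu} P.~Diaconis and W.~Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. \emph{Rend. Sem. Mat. Univ. Politec. Torino} 49, 1991.
\bibitem{DL} R.~Diel and M.~Lerasle. Non parametric estimation for random walks in random environment. \emph{Stochastic Process. Appl.} 128, 2018.
\bibitem{FLM} M.~Falconnet, D.~Loukianova and C.~Matias. Asymptotic normality and efficiency of the maximum likelihood estimator for the parameter of a ballistic random walk in a random environment. \emph{Math. Methods Statist.} 23, 2014.
\bibitem{GV} S.~Ghosal and A.~van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 2001.
\bibitem{HLM} A.~Havet, M.~Lerasle and \'E.~Moulines. Density estimation for RWRE. \emph{Math. Methods Statist.} 28, 2019.
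\bibitem{KLS} Yu.~Kabanov, R.~Liptser and A.~Shiryaev. On the variation distance for probability measures defined on a filtered space. \emph{Probab. Theory Related Fields} 71, 1986.
\bibitem{Kal} S.~Kalikow. Generalized random walk in a random environment. \emph{Ann. Probab.} 9, 1981.
\bibitem{KKS} H.~Kesten, M.~Kozlov and F.~Spitzer. A limit law for random walk in a random environment. \emph{Compositio Math.} 30, 1975.
\bibitem{ST} C.~Sabot and L.~Tournier. Random walks in Dirichlet environment: an overview. \emph{Ann. Fac. Sci. Toulouse Math.} 26, 2017.
\bibitem{Szn00} A.-S.~Sznitman. Slowdown estimates and central limit theorem for random walks in random environment. \emph{J. Eur. Math. Soc.} 2, 2000.
\bibitem{Szn01} A.-S.~Sznitman. On a class of transient random walks in random environment. \emph{Ann. Probab.} 29, 2001.
\bibitem{Szn02} A.-S.~Sznitman. An effective criterion for ballistic behavior of random walks in random environment. \emph{Probab. Theory Related Fields} 122, 2002.
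\bibitem{TKV} K.~Tian, W.~Kong and G.~Valiant. Learning populations of parameters. \emph{Advances in Neural Information Processing Systems} 30, 2017.
\bibitem{Vaa} J.~Vaaler. A geometric inequality with applications to linear forms. \emph{Pacific J. Math.} 83, 1979.
\bibitem{VKVK} R.~K.~Vinayak, W.~Kong, G.~Valiant and S.~Kakade. Maximum likelihood estimation for learning populations of parameters. \emph{Proc. ICML}, 2019. arXiv:1902.04553.
\bibitem{Zei} O.~Zeitouni. Random walks in random environment. \emph{Lecture Notes in Math.} 1837, Springer, 2004.
\end{thebibliography}

\end{document}
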